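\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Lower-Level Accuracy Required for Dimension-Free Bilevel Optimization under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilevel optimization (BO) problems whose lower level is solved by a blackbox oracle of fixed accuracy $\eta$. The upper-level objective is Lipschitz, and both objectives have Lipschitz gradients that can be evaluated exactly. The lower-level objective may be nonconvex, and grows quadratically around a unique minimizer with condition number $\kappa$. Derivative-free methods find $(\delta,\epsilon)$-Goldstein stationary points of such problems at a cost that grows with the number $n$ of upper-level variables. We show that the accuracy at which this growth can be avoided is $\eta=\delta n^{-1/2}\epsilon^{\Theta(\kappa)}$, for large $\kappa$ and $\epsilon\le1/\kappa$. On one side, if $\eta\le\delta n^{-1/2}(\epsilon/96\kappa)^{131\kappa}$, a new multiscale penalty method needs $\tilde{\mathcal O}(\delta^{-1}\epsilon^{-3})$ oracle calls and gradients for fixed $\kappa$, in every dimension. On the other side, for large $\kappa$, small $\epsilon$ and large $n$, an accuracy of $\delta\sqrt{N/n}\,\epsilon^{c\kappa}$ does not allow any randomized algorithm to succeed with $N\le n^{1/5}$ calls, even when exact Hessians are available. Here $c>0$ is an absolute constant.
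\end{abstract}

\section{Introduction}

Bilevel optimization models hyperparameter tuning, meta-learning, and other tasks in which one decision anticipates the outcome of another. We consider the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ F(x):=f(x,y(x)),\qquad y(x)=\argmin_{z\in\R^{n_y}}g(x,z),
\end{equation}
where the lower-level solution $y(x)$ is unique. We adopt the model of Diouane, Kungurtsev, Rinaldi and Zeffiro~\cite{DKRZ}: a blackbox oracle returns a point $\tilde y(x)$ within a fixed distance $\eta$ of $y(x)$. The true objective $F$ may be nonsmooth, so the goal is a $(\delta,\epsilon)$-Goldstein stationary point.

The methods of~\cite{DKRZ} use only the values $f(x,\tilde y(x))$, since $y$ is difficult to differentiate. They tolerate a rather inaccurate oracle, and their cost grows with $n$. Often, however, only the solver is a blackbox, while the derivatives of $f$ and $g$ are easy to obtain. In single-level optimization, gradients remove the dimension from the complexity bounds. One would like to know whether they do so here, or whether a fixed accuracy oracle makes the dependence on $n$ unavoidable.

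We answer this question when $g$ has a Lipschitz gradient and grows quadratically around $y(x)$, with condition number $\kappa$. The outcome is decided by $\eta$, and the dividing line is
\[
\eta=\frac{\delta}{\sqrt n}\,\epsilon^{\Theta(\kappa)} .
\]
The condition number appears in the exponent. Thus the number of correct digits that a dimension-free method needs from the solver grows linearly with $\kappa$. For a derivative-free method it grows at most logarithmically with $\kappa$.

\subsection{Previous Work}

For Lipschitz $F$, the direct-search schemes of~\cite{DKRZ} reach a $(\delta,\epsilon)$-Goldstein stationary point when $\eta$ is of order $\delta\epsilon$, with no bound on the cost. For smooth $F$ they need $\mathcal O(n^2/\epsilon^2)$ evaluations when $\eta$ is of order $\epsilon^2/n$. Related guarantees under inexact lower-level solutions appear in~\cite{CLL}. Randomized smoothing gives the rate $\mathcal O(n\delta^{-1}\epsilon^{-3})$ from exact values~\cite{LZJ,KS}. It also does so from inexact values, whose error only has to be a polynomial of fixed degree in $\delta$, $\epsilon$ and $1/n$~\cite{KPWZS}. With exact gradients of $F$ the rate is $\mathcal O(\delta^{-1}\epsilon^{-3})$~\cite{Zhang,CMO}, which is optimal among zero-respecting methods~\cite{Korn}.

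Dimension-free rates for the true objective have been obtained under stronger assumptions than ours. Implicit differentiation~\cite{GW} and the penalty method of~\cite{Kwon23} use a strongly convex lower level with Lipschitz Hessian. The analysis of linear inequality constraints in~\cite{KPWZS} uses strong convexity and the exact dual solution. The nonconvex penalty analyses in~\cite{Kwon24,CXZ} impose an error bound or a Polyak--{\L}ojasiewicz condition on the perturbed functions $g+\sigma f$, together with further smoothness. With an error bound on $g$ alone, \cite{CLS} turns to a zeroth-order method. Nonsmooth implicit differentiation relies on invertible generalized Jacobians or on a contraction~\cite{BLPS,GPS}.

As for lower bounds, the noise that polynomially many function values can tolerate is studied in~\cite{RL,Jin}. There the algorithm has no exact derivatives. Lower bounds for BO include hardness results for merely convex lower levels~\cite{CXZ} and gradient counts for strongly convex ones (see, e.g.,~\cite{GWY}). We know of no earlier result that determines the solver accuracy needed by algorithms with exact derivatives of $f$ and $g$.

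\subsection{Contributions}

Our results concern problems satisfying Assumptions~\ref{as:g}--\ref{as:oracle}, namely Lipschitz gradients, quadratic growth at the lower level, a Lipschitz upper level, and a fixed accuracy oracle.
\begin{itemize}
\item We prove that the accuracy $\eta\le\delta n^{-1/2}(\epsilon/96\kappa)^{131\kappa}$ is sufficient for a dimension-free method (Theorem~\ref{th:upper}). For fixed $\kappa$, the method makes $\mathcal O(\delta^{-1}\epsilon^{-3})$ oracle calls, as many as the gradient evaluations of a single-level method. It calls the oracle only on the unperturbed lower-level problem.
\item We prove that an exponent proportional to $\kappa$ is necessary, for large $\kappa$ and small $\epsilon$ (Theorem~\ref{th:lower}). With accuracy $\delta\sqrt{N/n}\,\epsilon^{c\kappa}$, every randomized algorithm making $N$ calls fails on some instance, as long as $N$ is below $n^{1/4}$ by a logarithmic factor. This holds with exact derivatives of $f$ and $g$ of any fixed order. The hard instances have a nonconvex lower level.
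\item We deduce that the critical accuracy is $\delta n^{-1/2}\epsilon^{\Theta(\kappa)}$, for large $\kappa$, $\epsilon\le1/\kappa$, and budgets $N$ between $\epsilon^{-10}$ and $\min\{n^{1/5},\epsilon^{-c\kappa}\}$ (Corollary~\ref{cor:threshold}).
\end{itemize}

\section{Background and Preliminaries}

Norms are Euclidean, or the induced operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. With $\partial F$ the Clarke subdifferential, the Goldstein subdifferential~\cite{Gold} is
\[
\partial_\delta F(x)=\conv\bigcup_{\n{x'-x}\le\delta}\partial F(x'),
\]
and $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\dist(0,\partial_\delta F(x))\le\epsilon$. We fix $\delta>0$ and $\kappa\ge1$, and write $g^*(x)=g(x,y(x))$.

\begin{assumption}\label{as:g}
The gradient of $g$ is $1$-Lipschitz in $(x,z)$, and
\[
g(x,z)\ge g^*(x)+\frac1{2\kappa}\n{z-y(x)}^2\qquad\text{for all }x,z .
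\]
\end{assumption}

\begin{assumption}\label{as:f}
The function $f$ is $1$-Lipschitz, its gradient is $\delta^{-1}$-Lipschitz, and $F(x_0)-\inf F\le\Delta$ at the starting point $x_0$.
\end{assumption}

\begin{assumption}\label{as:oracle}
For every $x$, the oracle returns $\tilde y(x)$ with $\n{\tilde y(x)-y(x)}\le\eta$.
\end{assumption}

The constants equal to $1$ are normalizations. The condition on $\nabla f$ holds for all small $\delta$ whenever $\nabla f$ is Lipschitz. The error bound $\n{\nabla_zg(x,z)}\ge c_g\n{z-y(x)}$ considered in~\cite{DKRZ} implies quadratic growth with $\kappa=c_g^{-2}$, because $g-g^*\ge\frac12\n{\nabla_zg}^2$. Quadratic growth is weaker, and allows local minimizers at all distances from $y(x)$.

A \emph{call of order $p$} at $(x,z)$ returns $\tilde y(x)$, together with the values and all derivatives up to order $p$ of $f$ and $g$ at $(x,z)$. Algorithms know the dimensions and the parameters. They may be adaptive and randomized, and their output need not be a queried point.

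\begin{remark}
A closed convex constraint $z\in Z$ can be included if proximal steps are available. Suppose that the growth condition holds on $Z$, and let $e(x,z)=\min_{w\in Z}\{g(x,w)+\n{w-z}^2\}$. This subproblem is strongly convex, and its solution $w$ is $\sqrt5$-Lipschitz in $(x,z)$. Hence $\nabla e=(\nabla_xg(x,w),2(z-w))$ is $9$-Lipschitz. Moreover $e(x,y(x))=g^*(x)$ and $e-g^*\ge\n{z-y(x)}^2/(3\kappa)$. So $e/9$ satisfies Assumption~\ref{as:g} with $14\kappa$ in place of $\kappa$. In particular, our class contains nonsmooth solution maps such as $y(x)=\max\{x,0\}$.
\end{remark}

We will use two elementary facts.

\begin{lemma}\label{l:basic}
Under Assumptions~\ref{as:g} and~\ref{as:f}, the map $y$ is $\kappa$-Lipschitz, $F$ is $2\kappa$-Lipschitz, and $g^*$ is continuously differentiable with $\nabla g^*(x)=\nabla_xg(x,y(x))$.
\end{lemma}
\begin{proof}
Let $y=y(x)$ and $y'=y(x')$. Adding the growth inequalities at $x$ and $x'$ gives
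\[
\kappa^{-1}\n{y-y'}^2\le[g(x,y')-g(x,y)]-[g(x',y')-g(x',y)]\le\n{x-x'}\,\n{y-y'} .
\]
This proves the first two claims. The third follows from the continuity of $y$ and from
$g(x',y')-g(x,y')\le g^*(x')-g^*(x)\le g(x',y)-g(x,y)$.
\end{proof}

For a locally Lipschitz $\psi:\R^n\to\R$, let $\psi_\sigma(x)=\E\,\psi(x+\sigma U)$, with $U$ uniform in the unit ball. This function is continuously differentiable, and
\[
\nabla\psi_\sigma(x)=\E\,\nabla\psi(x+\sigma U)\in\partial_\sigma\psi(x)
\]
(see~\cite{LZJ}). The divergence theorem gives $\nabla\psi_\sigma(x)=\frac n\sigma\E[\psi(x+\sigma V)V]$, with $V$ uniform on the unit sphere. Since $\E|\ip Ve|\le n^{-1/2}$ for every unit vector $e$, we obtain
\begin{equation}\label{eq:smooth}
\n{\nabla\psi_\sigma(x)}\le\frac{\sqrt n}{\sigma}\sup|\psi| .
\end{equation}

\subsection{Algorithm}

The classical penalty method minimizes $f(x,\cdot)+\gamma g(x,\cdot)$ for one large weight $\gamma$. In our setting that problem is nonconvex, and the oracle does not solve it. Tying its variable to $\tilde y(x)$ by a stiff quadratic term restores convexity. However, the gradient of the optimal value then contains $Dy(x)^\top$ applied to the force in the tie, and this term cannot be computed.

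We therefore use a chain of points, with ties and penalty weights at many scales. Each link absorbs part of the force, so that almost none reaches $\tilde y(x)$. The chain discretizes
\[
\min_{u(0)=0}\ \int_0^{t_K}\Big(\tfrac12\n{u'(t)}^2+\frac{g(x,y(x)+u(t))-g^*(x)}{16t^2}\Big)dt+f(x,y(x)+u(t_K)) .
\]
Hardy's inequality~\cite{HLP} makes this problem convex, although $g$ is not.

The parameters are a tolerance $\beta\in(0,1/2]$ and a largest scale $t_K\in(0,\delta/4]$. Set
\begin{equation}\label{eq:grid}
h=\frac1{8\kappa},\qquad K=\Big\lceil\frac{16}{h^2}\log\frac{2\kappa}\beta\Big\rceil,\qquad t_k=(1+h)^{k-K}t_K\quad(0\le k\le K+1).
\end{equation}
Let $\tau_0=t_0$ and $\tau_k=t_k-t_{k-1}$ for $k\ge1$, and define the weights
\[
\gamma_k=\frac1{16}\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)=\frac h{16t_{k+1}} .
\]
For $b=(b_0,\dots,b_K)$ with $b_k\in\R^{n_y}$, put
\[
u_k(b)=\sum_{j\le k}\tau_jb_j,\qquad\n b_\tau^2=\sum_{k\le K}\tau_k\n{b_k}^2 .
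\]
The energy of the chain attached at $z$ is
\[
\mathcal E(x,z,b)=\tfrac12\n b_\tau^2+\sum_{k<K}\gamma_k\big[g(x,z+u_k(b))-g^*(x)\big]+f(x,z+u_K(b)) .
\]
In the inner product of $\n\cdot_\tau$, its gradient in $b$ is $b-S_{x,z}(b)$, where
\[
S_{x,z}(b)_j=-\nabla_zf(x,z+u_K(b))-\sum_{j\le k<K}\gamma_k\nabla_zg(x,z+u_k(b)) .
\]
One evaluation of $S_{x,z}$ costs $K+1$ gradients. Algorithm~\ref{alg:dir} iterates this map and returns a direction $d(x)$.

\begin{algorithm}[h]
\caption{Multiscale penalty direction $d(x)$}\label{alg:dir}
\begin{algorithmic}[1]
\STATE Call the oracle once, and set $z=\tilde y(x)$ and $b=0$.
\STATE Repeat $b\leftarrow S_{x,z}(b)$ for $I=\lceil\log_2(\beta^{-1}\sqrt{t_K/t_0})\rceil$ iterations.
\STATE Return $d(x)=\nabla_xf(x,z+u_K(b))+\sum_{k<K}\gamma_k[\nabla_xg(x,z+u_k(b))-\nabla_xg(x,z)]$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:outer} feeds these directions to the online-to-nonconvex scheme of Cutkosky, Mehta and Orabona~\cite{CMO}, combined with smoothing as in~\cite{KS,KPWZS}.

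\begin{algorithm}[h]
\caption{Outer method}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Set $\beta=\epsilon/48$, $\sigma=\delta\beta/(2\kappa)$, $t_K=2\beta\sigma/\sqrt n$, $M=25\kappa$, $T=\lceil M^2/\beta^2\rceil$, $B=\lceil1+\Delta/(\delta\beta)\rceil$, $\rho=\delta/(2T)$ and $x=x_0$.
\FOR{$r=1,\dots,B$}
\STATE Set $\bar x_r=x$ and $p_1=0$.
\FOR{$i=1,\dots,T$}
\STATE Draw $w_i$ uniformly on the segment $[x,x+p_i]$ and $U_i$ uniformly in the unit ball.
\STATE Set $d_i=d(w_i+\sigma U_i)$ and $x\leftarrow x+p_i$.
\STATE Let $p_{i+1}$ be the projection of $p_i-\rho d_i/(M\sqrt T)$ onto the ball $\{\n p\le\rho\}$.
\ENDFOR
\ENDFOR
\STATE Return $\bar x_r$, with $r$ uniform in $\{1,\dots,B\}$.
\end{algorithmic}
\end{algorithm}

\section{Sufficient accuracy}\label{s:upper}

Assumptions~\ref{as:g}--\ref{as:oracle} hold throughout this section. We first analyze the chain, and then derive the complexity of the outer method.

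\subsection{Properties of the chain}

We begin by showing that the energy is strongly convex.

\begin{lemma}\label{l:hardy}
For every $b$,
\begin{equation}\label{eq:hardy}
\sum_{k<K}\gamma_k\n{u_k(b)}^2\le\tfrac14\n b_\tau^2,\qquad\n{u_K(b)}^2\le t_K\n b_\tau^2 .
\end{equation}
Moreover, $S_{x,z}$ is $\frac12$-Lipschitz in $\n\cdot_\tau$. Hence $\mathcal E(x,z,\cdot)$ is strongly convex, and its minimizer is the fixed point of $S_{x,z}$.
\end{lemma}
\begin{proof}
The second inequality is Cauchy--Schwarz. Since $\sum_{j\le k}\tau_j/\sqrt{t_j}\le2\sqrt{t_k}$, Cauchy--Schwarz also gives
\[
\n{u_k(b)}^2\le2\sqrt{t_k}\sum_{j\le k}\tau_j\sqrt{t_j}\,\n{b_j}^2 .
\]
We have $\gamma_k\sqrt{t_k}\le\frac18(t_k^{-1/2}-t_{k+1}^{-1/2})$, so $\sum_{k\ge j}\gamma_k\sqrt{t_k}\le1/(8\sqrt{t_j})$. Exchanging the sums proves the first inequality.

For any $b,b',b''$, the Lipschitz continuity of the gradients and~\eqref{eq:hardy} give
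\begin{align*}
\ip{S_{x,z}(b)-S_{x,z}(b')}{b''}_\tau
&\le\sum_{k<K}\gamma_k\n{u_k(b-b')}\n{u_k(b'')}+\delta^{-1}\n{u_K(b-b')}\n{u_K(b'')}\\
&\le\big(\tfrac14+t_K/\delta\big)\n{b-b'}_\tau\n{b''}_\tau .
\end{align*}
As $t_K\le\delta/4$, the result follows.
\end{proof}

The next lemma is the main step. When the chain is attached at the exact solution, the force $b_k$ decays like a power $t_k^{c/\kappa}$ towards the attachment point. No pointwise monotonicity of $\nabla_zg$ is available, so we prove this with an energy that increases along the chain.

\begin{lemma}\label{l:decay}
Let $b$ minimize $\mathcal E(x,y(x),\cdot)$, and let $u_k=u_k(b)$. Then
\[
\n{b_k}\le2\exp\big(-h^2(K-k)/16\big)\quad(0\le k\le K),\qquad\sum_{k<K}\gamma_k\n{u_k}\le22\kappa .
\]
In particular, $\n{b_0}\le\beta/\kappa$.
\end{lemma}
\begin{proof}
Let $G(u)=g(x,y(x)+u)-g^*(x)$. Then $\n{\nabla G(u)}\le\n u$ and $4h\n u^2\le G(u)\le\frac12\n u^2$. The fixed point equation gives $\n{b_K}\le1$, and
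\[
u_0=t_0b_0,\qquad b_{k+1}=b_k+\gamma_k\nabla G(u_k),\qquad u_{k+1}=u_k+ht_kb_{k+1} .
\]

We first show by induction that $e_k=u_k-t_kb_k$ satisfies
\begin{equation}\label{eq:straight}
\n{e_k}\le\tfrac14t_k\n{b_k} .
\end{equation}
This is clear for $k=0$. If it holds for $k$, then $\n{u_k}\le\frac54t_k\n{b_k}$, and therefore
\begin{equation}\label{eq:incr}
\n{b_{k+1}-b_k}\le\gamma_k\n{u_k}\le\frac h{12}\n{b_k} .
\end{equation}
Since $e_{k+1}=e_k-t_k(b_{k+1}-b_k)$, we get $\n{e_{k+1}}\le\frac14(1+h/3)t_k\n{b_k}$. On the other hand,
\[
t_{k+1}\n{b_{k+1}}\ge(1+h)(1-h/12)t_k\n{b_k}\ge(1+h/3)t_k\n{b_k} .
\]
This completes the induction.

Now let $\theta_k=1/(16t_kt_{k+1})$, so that $\gamma_k=\theta_kht_k$, and define
\[
H_k=\tfrac12\n{b_k}^2-\theta_kG(u_k) .
\]
By~\eqref{eq:straight}, $\frac14\n{b_k}^2\le H_k\le\frac12\n{b_k}^2$. The recursion and the descent lemma give
\begin{align*}
\tfrac12\n{b_{k+1}}^2-\tfrac12\n{b_k}^2
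&=\theta_k\ip{\nabla G(u_k)}{u_{k+1}-u_k}-\tfrac12\n{b_{k+1}-b_k}^2\\
&\ge\theta_k\big[G(u_{k+1})-G(u_k)\big]-\frac{h^2}{16}\n{b_{k+1}}^2 .
\end{align*}
Here we used $\theta_kh^2t_k^2/2\le h^2/32$, and $\n{b_{k+1}-b_k}\le\frac h{11}\n{b_{k+1}}$, which follows from~\eqref{eq:incr}. Next, $\theta_k-\theta_{k+1}\ge h/(16t_{k+1}^2)$. Quadratic growth and~\eqref{eq:straight} give $G(u_{k+1})\ge2ht_{k+1}^2\n{b_{k+1}}^2$. Hence
\[
H_{k+1}-H_k\ge(\theta_k-\theta_{k+1})G(u_{k+1})-\frac{h^2}{16}\n{b_{k+1}}^2\ge\frac{h^2}{16}\n{b_{k+1}}^2\ge\frac{h^2}8H_{k+1} .
\]
Thus $H_k\le\frac12(1-h^2/8)^{K-k}$, which proves the bound on $\n{b_k}$. By~\eqref{eq:incr},
\[
\sum_{k<K}\gamma_k\n{u_k}\le\frac h{12}\cdot2\cdot\frac{16}{h^2}\le22\kappa .
\]
The bound on $\n{b_0}$ follows from the choice of $K$.
\end{proof}

We can now show that $d(x)$ is an accurate gradient of a function uniformly close to $F$.

\begin{lemma}\label{l:surrogate}
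The function $\hat F(x)=\min_b\mathcal E(x,y(x),b)$ is locally Lipschitz, and $|\hat F-F|\le t_K/2$. If $\eta\le\beta t_0$, then $\n{d(x)}\le25\kappa$ for all $x$, and $\n{d(x)-\nabla\hat F(x)}\le3\beta$ for almost all $x$.
\end{lemma}
\begin{proof}
Taking $b=0$ shows $\hat F\le F$. By~\eqref{eq:hardy},
\[
\mathcal E(x,y(x),b)\ge\tfrac12\n b_\tau^2+F(x)-\sqrt{t_K}\n b_\tau\ge F(x)-t_K/2 .
\]

By Lemma~\ref{l:hardy}, the minimizer of $\mathcal E(x,z,\cdot)$ is continuous in $(x,z)$. The argument used for $g^*$ in Lemma~\ref{l:basic} then shows that $\phi(x,z)=\min_b\mathcal E(x,z,b)$ is continuously differentiable, with gradient $\nabla_{(x,z)}\mathcal E$ at the minimizer. In particular $\hat F$ is locally Lipschitz. Write $y=y(x)$, and let $b^*$ be the minimizer for $z=y$. Then $\nabla_z\phi(x,y)=-b_0^*$, and $\nabla_x\phi(x,y)$ equals
\[
d^*=\nabla_xf(x,y+u_K(b^*))+\sum_{k<K}\gamma_k\big[\nabla_xg(x,y+u_k(b^*))-\nabla_xg(x,y)\big] .
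\]
Lemma~\ref{l:decay} gives $\n{d^*}\le23\kappa$. Wherever $y$ is differentiable, which is almost everywhere, Lemmas~\ref{l:basic} and~\ref{l:decay} give
\[
\n{\nabla\hat F(x)-d^*}=\n{Dy(x)^\top b_0^*}\le\beta .
\]

It remains to prove $\n{d(x)-d^*}\le2\beta$. Let $e=((\tilde y(x)-y)/t_0,0,\dots,0)$. Then $\n e_\tau\le\eta/\sqrt{t_0}$, and $\tilde y(x)+u_k(b)=y+u_k(b+e)$ for all $k$. So Algorithm~\ref{alg:dir} iterates the map $b\mapsto S_{x,y}(b+e)$. Since $\n{b^*}_\tau\le2\n{S_{x,y}(0)}_\tau\le2\sqrt{t_K}$, its last iterate satisfies
\[
\zeta:=\n{b+e-b^*}_\tau\le2^{1-I}\sqrt{t_K}+2\eta/\sqrt{t_0} .
\]
Using~\eqref{eq:hardy}, Cauchy--Schwarz and $\sum_k\gamma_k\le1/(16t_0)$, we obtain
\[
\n{d(x)-d^*}\le\frac{\sqrt{t_K}}\delta\,\zeta+\frac\zeta{8\sqrt{t_0}}+\frac\eta{16t_0}
\le\frac{3\zeta}{8\sqrt{t_0}}+\frac\eta{16t_0}
\le2^{-I}\sqrt{\frac{t_K}{t_0}}+\frac\eta{t_0}\le2\beta .\qedhere
\]
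\end{proof}

\subsection{Complexity}

We are ready for the first main result. Neither count below depends on $n$ or $n_y$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:g}--\ref{as:oracle} hold, let $\epsilon\in(0,1]$, and suppose that
\[
\eta\le\frac\delta{\sqrt n}\Big(\frac\epsilon{96\kappa}\Big)^{131\kappa} .
\]
Then Algorithm~\ref{alg:outer} returns a $(\delta,\epsilon)$-Goldstein stationary point of $F$ with probability at least $3/4$. It calls the oracle
\[
\mathcal O\Big(\frac{\kappa^2}{\epsilon^2}\Big(1+\frac\Delta{\delta\epsilon}\Big)\Big)
\]
times, and evaluates $\mathcal O(\kappa^3\log^2(2\kappa/\epsilon))$ gradients of $f$ and $g$ per oracle call.
\end{theorem}
\begin{proof}
By~\eqref{eq:grid}, $t_K/t_0\le e^{hK}\le2(2\kappa/\beta)^{128\kappa}$. Since $t_K=\delta\beta^2/(\kappa\sqrt n)$, we have $t_K\le\delta/4$ and
\[
\beta t_0\ge\frac\delta{\sqrt n}\Big(\frac\beta{2\kappa}\Big)^{128\kappa+3}\ge\eta .
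\]
So Lemma~\ref{l:surrogate} applies. There are $BT$ oracle calls, each followed by $\mathcal O(KI)$ gradients, which gives the stated counts.

Applying~\eqref{eq:smooth} to $\hat F-F$ gives $\n{\nabla\hat F_\sigma-\nabla F_\sigma}\le\beta$. Therefore $\n{d_i}\le M$, and the mean of $d_i$, given $w_i$ and the past, is within $4\beta$ of $\nabla F_\sigma(w_i)$.

The rest of the proof follows~\cite{CMO}. Fix a block $r$, and let $\bar x_{r+1}$ be its last point. Nonexpansiveness of the projection gives the usual regret bound: $\sum_i\ip{d_i}{p_i-p}\le\rho M\sqrt T$ for all $\n p\le\rho$. As $w_i$ is uniform on the $i$th step,
\begin{align*}
\E\big[F_\sigma(\bar x_{r+1})-F_\sigma(\bar x_r)\big]&=\sum_i\E\ip{\nabla F_\sigma(w_i)}{p_i}
\le\rho M\sqrt T-\rho\,\E\Big\|\sum_id_i\Big\|+4\beta\rho T\\
&\le2\rho M\sqrt T+8\beta\rho T-\rho\,\E\Big\|\sum_i\nabla F_\sigma(w_i)\Big\| .
\end{align*}
In the last step we used that the sum of the centered $d_i$ has expected norm at most $M\sqrt T$.

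Every $w_i$ is within $\delta/2$ of $\bar x_r$, and $\sigma\le\delta/2$. Thus $T^{-1}\sum_i\nabla F_\sigma(w_i)\in\partial_\delta F(\bar x_r)$. Also $F_\sigma(x_0)-\inf F_\sigma\le\Delta+2\kappa\sigma=\Delta+\delta\beta$. Dividing by $\rho T=\delta/2$ and averaging over $r$, we find
\[
\E\dist(0,\partial_\delta F(\bar x_r))\le\frac{2(\Delta+\delta\beta)}{\delta B}+\frac{2M}{\sqrt T}+8\beta\le12\beta=\frac\epsilon4 .
\]
Markov's inequality concludes the proof.
\end{proof}

\section{Necessary accuracy}\label{s:lower}

We now show that the exponent in Theorem~\ref{th:upper} has the right order. In the hard instance, $F$ has a small slope in a hidden direction $v$. The solution $y(x)$ records a scalar $s\approx\ip vx$ at many resolutions, with a random vector assigned to each possible reading. To test a candidate $z$, the function $g$ takes the reading from $z$. It compares this reading with $s$ only loosely, and that comparison is the only way in which $v$ can enter the derivatives of $g$.

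To activate the comparison, an algorithm needs the vector of a wrong reading at its current point $x$. But the oracle shows this vector only at distant points, where it has decorrelated. Quadratic growth requires each new resolution to carry a fraction of order $1/\kappa$ of the squared Lipschitz constant accumulated so far. This produces the exponent.

Hiding a direction by concentration of measure goes back to~\cite{RL,Jin} in the setting of noisy values. The bounded map $\pi$ below and the comparison with an idealized oracle follow the approach of~\cite{CDHS}. The encoding at many scales is in the spirit of Assouad's embedding~\cite{Assouad}.

\subsection{Random fields}

Let $\Xi:\R^n\to\R^m$ be a random field whose coordinates are independent, centered and Gaussian, with covariance $m^{-1}\exp(-\n{u-u'}^2/2)$. Its sample paths are smooth. We need it to have bounded derivatives and to be hard to extrapolate.

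\begin{lemma}\label{l:field}
\begin{enumerate}
\item If $r\ge1$ and $m\ge n\log(er)$, then with probability at least $1-e^{-m}$ the norms of $\Xi$, $D\Xi$ and $D^2\Xi$ are at most $C$ on the ball $\{\n u\le r\}$.
\item Let $q=(p+1)N$ and $\ell=\sqrt{q\log(4q)}$. Suppose that $u$ is at distance at least $\ell$ from each of at most $N$ points $u_i$. Given the derivatives of $\Xi$ of orders $0,\dots,p$ at these points, $\Xi(u)$ lies in any prescribed ball of radius $1/4$ with probability at most $e^{-m/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The spectral measure of the kernel is the standard Gaussian measure. So, for each coordinate of $\sqrt m\,\Xi$, derivatives of order at most $3$ along unit vectors have variance at most $15$. For $i\le2$, consider the process
\[
\sqrt m\,\ip a{D^i\Xi(u)[e_1,\dots,e_i]},
\]
indexed by $\n u\le r$ and by unit vectors $a,e_1,\dots,e_i$. It has bounded variance, and its canonical metric is at most $C$ times the Euclidean distance between indices. Its covering numbers thus satisfy
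\[
\log\mathcal N(t)\le(m+2n)\log(C/t)+n\log(Cr/t)
\]
for $t$ up to its diameter, which is at most $C$. Dudley's bound $\E\sup\le C\int\sqrt{\log\mathcal N(t)}\,dt$ gives $\E\sup\le C\sqrt m$. By the Borell--TIS inequality, the supremum exceeds its mean by $t$ with probability at most $e^{-ct^2}$ (see~\cite{AT} for both results). Take $t=C\sqrt m$.

2. Let $\varphi$ be a smooth map into a Hilbert space with $\ip{\varphi(u)}{\varphi(u')}=\exp(-\n{u-u'}^2/(2q))$. Then $\Phi=\varphi^{\otimes q}$ is a feature map for the covariance of each coordinate of $\sqrt m\,\Xi$. The conditional standard deviation of that coordinate at $u$ is the distance from $\Phi(u)$ to the span of the derivatives of $\Phi$, of order at most $p$, at the points $u_i$.

Let $T_i$ be the normalized component of $\varphi(u)$ orthogonal to $\varphi(u_i)$. If there are fewer than $N$ points, set the remaining $T_i$ equal to $\varphi(u)$. Then $\ip{T_i}{\varphi(u)}^2\ge1-e^{-\ell^2/q}=1-1/(4q)$. Consider the unit tensor $T=\bigotimes_{i\le N}T_i^{\otimes(p+1)}$. The function
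\[
u'\mapsto\ip T{\Phi(u')}=\prod_i\ip{T_i}{\varphi(u')}^{p+1}
\]
vanishes at each $u_i$ together with its derivatives up to order $p$. So $T$ is orthogonal to the span, and the distance is at least $\ip T{\Phi(u)}\ge(1-1/(4q))^{q/2}\ge3/4$.

Hence $\Xi(u)$ is conditionally Gaussian, with independent coordinates of equal variance at least $9/(16m)$. Among balls of a given radius, the one centered at the mean has the largest mass. The required probability is thus at most $\Pr(\chi^2_m\le m/9)\le(e^{8/9}/9)^{m/2}\le e^{-m/2}$, by Chernoff's bound.
\end{proof}

\subsection{The hard instance}

Fix a real number $\lambda\ge2$ and integers $K,N\ge1$ with $n\ge1000N$. The notation of Section~\ref{s:upper} is no longer in use. For integers $k\le K$, define
\[
R_k=8^{-k}\sqrt{10N/n},\qquad\alpha_k=e^{-(K-\max\{k,0\})/\lambda},\qquad A_k=\alpha_kR_k .
\]
Then $R_0\le1/10$, $\alpha_k\le1$, and
\begin{equation}\label{eq:scales}
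4\le A_{k-1}/A_k\le8,\qquad\sum_{l=0}^k\alpha_l^2\le\lambda\alpha_k^2\quad(0\le k\le K).
\end{equation}
On each Euclidean space, let $\chi$ be the radial function given by one fixed smooth profile with values in $[0,1]$, such that $\chi(u)=1$ for $\n u\le1/2$ and $\chi(u)=0$ for $\n u\ge1$. All derivatives of $\chi$ vanish on these two closed sets. Its first two derivatives are bounded independently of the dimension.

\paragraph{Random data.} Let $m=\lceil n\log(e/R_K)\rceil$. Draw independently:
\begin{itemize}
\item uniform unit vectors $v\in\R^n$ and $\omega\in\R^m$;
\item a copy $\Xi_{k,j}$ of $\Xi$ for each pair of integers with $1\le k\le K$ and $|j|\le R_k^{-1}+1$.
\end{itemize}
There are at most $6/R_K$ such pairs, and sums and products over $j$ run over this range. Put
\[
\pi(x)=\frac x{\sqrt{1+\n x^2}},\qquad s(x)=\ip v{\pi(x)},\qquad\xi_{k,j}(x)=\Xi_{k,j}(\pi(x)/R_k) .
\]
The first two derivatives of $\pi$ are bounded by $C$, and $|s|<1$. Let $\mathcal G$ be the event that all the fields satisfy the bounds of Lemma~\ref{l:field}(1) with $r=1/R_K$. On $\mathcal G$ we have $\n{D^i\xi_{k,j}}\le CR_k^{-i}$ for $i=0,1,2$.

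\paragraph{Solution map and oracle.} The lower-level variable is $z=(t,w_1,\dots,w_K,\zeta)$, with $t\in\R$ and $\zeta\in\R^m$. Each block $w_k$ consists of two slots in $\R^m$, one for even and one for odd $j$. We write $w_{k,j}$ for the slot with the parity of $j$. For real $s$, let $W_k(s,x)$ be the block whose two slots are
\[
A_k\sum_j\chi(s/R_k-j)\,\xi_{k,j}(x),
\]
summed over even and over odd $j$, respectively. Terms in the same slot have disjoint supports in $s$. On $\mathcal G$, differentiating in $(s,x)$,
\begin{equation}\label{eq:W}
\n{W_k}\le CA_k,\qquad\n{DW_k}\le C\alpha_k,\qquad\n{D^2W_k}\le C\alpha_k/R_k .
\end{equation}
With $\varrho=\sqrt\lambda A_K$ and $s=s(x)$, define
\[
y(x)=\big(\alpha_0s,W_1(s,x),\dots,W_K(s,x),2\varrho\omega\big) .
\]
The oracle returns the same vector with its last block replaced by $0$. Its error is $2\varrho$.

\paragraph{Lower-level objective.} For $k\le0$, let $\Lambda_k$ be multiplication by $\lambda^{-1/2}$. For $k\ge1$, let $\Lambda_k$ multiply the block $w_l$ by $\max\{2^{-|l-k|},\lambda^{-1/2}\}$, and multiply $t$ and $\zeta$ by $\lambda^{-1/2}$. The norms $|u|_k=\n{\Lambda_ku}$ satisfy
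\begin{equation}\label{eq:norms}
\lambda^{-1/2}\n u\le|u|_k\le\n u,\qquad|u|_{k+1}\ge\tfrac12|u|_k .
\end{equation}
We approximate $y(x)$ at resolution $R_k$ by
\begin{align*}
P_k(x)&=\big(\alpha_0s(x)\,[1-\chi(s(x)/(2R_k))],0,\dots,0\big)&&(k\le0),\\
P_{k,j}(x)&=\big(\alpha_0jR_k,W_1(jR_k,x),\dots,W_{k-1}(jR_k,x),0,\dots,0\big)&&(k\ge1).
\end{align*}
There is an absolute constant $C_1\ge1$ such that, on $\mathcal G$,
\begin{equation}\label{eq:approx}
|y(x)-P_k(x)|_k\le C_1A_k,\qquad|y(x)-P_{k,j}(x)|_k\le C_1A_k\ \text{ if }|s(x)-jR_k|\le6R_k .
\end{equation}
Indeed, by~\eqref{eq:scales} and~\eqref{eq:W}, the first quantity is at most $\lambda^{-1/2}(2A_k+CA_0+2\varrho)\le CA_k$. The square of the second is at most
\[
CR_k^2\sum_{l=0}^{k-1}(4^{l-k}+\lambda^{-1})\alpha_l^2+C\sum_{l=k}^KA_l^2+4A_K^2\le CA_k^2 .
\]
For $k\le0$, set
\[
Q_k(x,z)=1-\chi\Big(\frac{\Lambda_k(z-P_k(x))}{4C_1A_k}\Big).
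\]
For $k\ge1$, set $Q_k=\prod_j(1-B_{k,j})$, where
\begin{equation}\label{eq:B}
B_{k,j}(x,z)=\chi\Big(\frac{s(x)-jR_k}{6R_k}\Big)\,\chi\Big(\frac{4(w_{k,j}-A_k\xi_{k,j}(x))}{A_k}\Big)\,\chi\Big(\frac{\Lambda_k(z-P_{k,j}(x))}{4C_1A_k}\Big).
\end{equation}
Finally, let $\psi(u)=\n u^2\chi(u)+1-\chi(u)$ and
\[
g(x,z)=\sum_{k\le K}A_k^2\,Q_k(x,z)+A_K^2\,\psi\Big(\frac{z-y(x)}\varrho\Big).
\]
On a bounded set, $Q_k$ vanishes for all sufficiently negative $k$. So $g$ is smooth.

We check that the condition number of $g$ is of order $\lambda$.

\begin{lemma}\label{l:valid}
There is an absolute constant $C_2$ such that, on $\mathcal G$,
\[
g(x,y(x))=0,\qquad g(x,z)\ge\frac{\n{z-y(x)}^2}{C_2\lambda},\qquad\n{D^2g}\le C_2 .
\]
\end{lemma}
\begin{proof}
Let $\nu_k=|z-y(x)|_k/A_k$. We claim that
\begin{equation}\label{eq:zones}
Q_k=0\ \text{ if }\nu_k\le1/8,\qquad Q_k=1\ \text{ if }\nu_k\ge5C_1 .
\end{equation}
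For $k\le0$ this follows at once from~\eqref{eq:approx}. Let $k\ge1$ and $\nu_k\le1/8$, and take an integer $j$ nearest to $s(x)/R_k$. The corresponding slot of $y(x)$ equals $A_k\xi_{k,j}(x)$, and $\Lambda_k$ acts on it as the identity. Together with~\eqref{eq:approx}, this shows that all three factors of $B_{k,j}$ equal $1$. If instead $\nu_k\ge5C_1$, then by~\eqref{eq:approx} the third factor of each $B_{k,j}$ vanishes whenever the first does not. This proves~\eqref{eq:zones}, and hence $g(x,y(x))=0$.

Put $r=\n{z-y(x)}$, and note that all terms of $g$ are nonnegative. If $r<5C_1\varrho$, the inequality $\psi(u)\ge\min\{\n u^2,1\}$ gives
\[
g\ge\lambda^{-1}\min\{r^2,\varrho^2\}\ge r^2/(25C_1^2\lambda).
\]
Otherwise, choose $k\le K$ with $5C_1\sqrt\lambda A_k\le r<5C_1\sqrt\lambda A_{k-1}$. Then $\nu_k\ge5C_1$ by~\eqref{eq:norms}, and so $g\ge A_k^2\ge r^2/(1600C_1^2\lambda)$.

We turn to the Hessian. By~\eqref{eq:scales} and~\eqref{eq:W},
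\[
\n{\Lambda_kDP_{k,j}}^2\le C\sum_{l=1}^{k-1}(4^{l-k}+\lambda^{-1})\alpha_l^2\le C,\qquad\n{D^2P_{k,j}}\le C/R_k .
\]
The same bounds hold for $P_k$, which vanishes identically when $R_k\ge1$. As $A_k\le R_k$, every argument of $\chi$ in $Q_k$ has first derivative at most $C/A_k$ and second derivative at most $C/A_k^2$. At any point, at most $12$ of the $B_{k,j}$ have a nonzero first factor. Therefore $\n{D^2Q_k}\le C/A_k^2$.

By~\eqref{eq:scales} and~\eqref{eq:norms}, $\nu_{k+1}\ge2\nu_k$. So at any point at most $C$ indices have $\nu_k\in[1/8,5C_1]$, and by~\eqref{eq:zones} the other $Q_k$ are locally constant. The Hessian of $\sum_kA_k^2Q_k$ is thus bounded by $C$.

For the last term, \eqref{eq:scales} and~\eqref{eq:W} give $\n{Dy}\le C\sqrt\lambda$ and $\n{D^2y}\le C(R_K^{-1}+\sqrt\lambda)$. Its Hessian is at most
\[
CA_K^2\big(\lambda/\varrho^2+(R_K^{-1}+\sqrt\lambda)/\varrho\big)\le C,
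\]
because $\varrho=\sqrt\lambda A_K$ and $A_K=R_K\le1$.
\end{proof}

\paragraph{Upper-level objective.} Let $f(x,z)=\frac12\big(t+\alpha_0\sqrt{1+\n x^2}\big)$ and $x_0=0$. Both $f$ and $\nabla f$ are $1$-Lipschitz, and $f$ does not involve the random data.

\begin{lemma}\label{l:nonstat}
We have $F(0)-\inf F\le\alpha_0/2$. There is an absolute constant $\delta_0\in(0,1]$ such that $\dist(0,\partial_{\delta_0}F(x))>\alpha_0/4$ whenever $|s(x)|\le1/10$.
\end{lemma}
\begin{proof}
The function $F=\frac{\alpha_0}2(s+\sqrt{1+\n x^2})$ is nonnegative, and $F(0)=\alpha_0/2$. With $a=(1+\n x^2)^{-1/2}$, we have $2\nabla F/\alpha_0=av+\pi-as\pi$ and $\n{av+\pi}^2=1+2as$. For $|s|\le1/10$ this gives
\[
2\n{\nabla F}/\alpha_0\ge\sqrt{4/5}-1/10>3/4 .
\]
Since $\nabla F$ is $C\alpha_0$-Lipschitz, the claim holds for a small enough $\delta_0$.
\end{proof}

\subsection{The lower bound}

The next lemma shows that the derivatives do not help to find $v$.

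\begin{lemma}\label{l:hide}
Let $p\ge1$ and $n\ge CpN^4\log(2pN)$, with $C$ large enough. Suppose that a deterministic algorithm makes $N$ calls of order $p$, at points $(x_i,z_i)$. With probability at least $4/5$, the event $\mathcal G$ holds and $|s(x_i)|\le1/10$ for all $i$.
\end{lemma}
\begin{proof}
We run the algorithm against a simulated oracle, and then show that the simulation is faithful with high probability. Let $\ell$ be as in Lemma~\ref{l:field}. The assumption on $n$ ensures that $N\ell R_0\le1$.

\emph{The simulation.} At call $i$, let $s_i=s(x_i)$. We say that the pair $(k,j)$ is \emph{opened at call $i$} if
\begin{itemize}
\item $|s_i-jR_k|\le2R_k$, or
\item it was opened at an earlier call $i'$ with $\n{\pi(x_i)-\pi(x_{i'})}\le\ell R_k$.
\end{itemize}
The simulated oracle reports $\tilde y(x_i)$ and the derivatives of $f$ correctly. In place of $g$, it differentiates the function obtained by the following changes.
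\begin{itemize}
\item The functions $\psi$ and $P_k$, $k\le0$, are replaced by $1$ and $0$, respectively.
\item The function $B_{k,j}$ is replaced by $0$, unless $(k,j)$ is opened at call $i$ and $|s_i-jR_k|\le3R_k$. In that case its first factor is replaced by $1$.
\end{itemize}
A retained $P_{k,j}$ involves only fields $\xi_{l,j'}$ with $l<k$ and $|jR_k-j'R_l|<R_l$. For these, $|s_i-j'R_l|\le3R_k+R_l\le2R_l$, so they are opened. The fields appearing in $\tilde y(x_i)$ are opened too.

The simulated answer at call $i$ therefore depends on the random data only through $s_i$ and through the derivatives, of order at most $p$, of the opened fields $\Xi_{k,j}$ at $\pi(x_i)/R_k$. We now define three events for the simulated run.

\emph{(a) The queries capture little of $v$.} Let $\Pi$ be the orthogonal projection onto the span of $\pi(x_1),\dots,\pi(x_N)$. Given the fields, the run sees $v$ only through $N$ adaptive linear measurements. Orthonormalize the measurement vectors as they arrive, adding an arbitrary new direction whenever one is dependent. After each measurement, $v$ is uniform on the remaining sphere. So the resulting coordinates have the law of the first $N$ coordinates of $v$, and $\E\n{\Pi v}^2\le N/n$. By Markov's inequality, $\n{\Pi v}\le R_0$ with probability at least $9/10$.

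On this event, $|s_i|\le R_0\le1/10$ and $|s_i-s_{i'}|\le R_0\n{\pi(x_i)-\pi(x_{i'})}$. By induction on $i$, every pair opened at call $i$ satisfies
\begin{equation}\label{eq:drift}
|s_i-jR_k|\le\big(2+(i-1)\ell R_0\big)R_k\le3R_k .
\end{equation}

\emph{(b) Unopened fields are not guessed.} Condition on $v$ and on everything read from the fields before call $i$. This determines $(x_i,z_i)$ and the pairs opened at call $i$. Each observation point was determined by earlier observations. Hence the conditional law of a field is the Gaussian law obtained by treating its observation points as fixed.

If $(k,j)$ is not opened at call $i$, all the points at which $\Xi_{k,j}$ has been read are farther than $\ell$ from $\pi(x_i)/R_k$. By Lemma~\ref{l:field}(2), the second factor of $B_{k,j}(x_i,z_i)$ then has an argument of norm greater than $1$, except with probability $e^{-m/2}$. So, except with probability $6Ne^{-m/2}/R_K$, this holds for all calls and all unopened pairs.

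\emph{(c) The vector $\omega$ is not guessed.} The simulated run is independent of $\omega$. A ball of radius $1/2$ meets the unit sphere of $\R^m$ inside a cap $\{\ip\omega e\ge1/2\}$, which has measure at most $e^{-m/8}$. So, except with probability $Ne^{-m/8}$, every $z_i$ has its last block at distance more than $\varrho$ from $2\varrho\omega$. Then $\n{z_i-y(x_i)}>\varrho$.

\emph{Conclusion.} Suppose that the three events hold. By (c), the term $\psi$ is locally equal to $1$ at every query. By (a), each $P_k$ with $k\le0$ vanishes there with all its derivatives. By (b), so does each unopened $B_{k,j}$. By~\eqref{eq:drift}, each opened $B_{k,j}$ is retained, and its first factor equals $1$ with vanishing derivatives. Thus all simulated answers are correct, and by induction the true run coincides with the simulated one.

The probability that $\mathcal G$ or one of the three events fails is at most
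\[
\tfrac1{10}+6R_K^{-1}\big(e^{-m}+Ne^{-m/2}\big)+Ne^{-m/8} .
\]
Since $e^{-m}\le(R_K/e)^n$, $N\le n$, and $n$ exceeds a large absolute constant, this is at most $1/5$.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{th:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa\ge C_0$, $0<\epsilon\le c_0$, $\delta>0$, and let $p,N,n$ be positive integers with $n\ge C_0pN^4\log(2pN)$. For every randomized algorithm making at most $N$ calls of order $p$, there is an instance satisfying Assumptions~\ref{as:g}--\ref{as:oracle}, with
\[
\eta=\delta\sqrt{N/n}\;\epsilon^{c_0\kappa},\qquad\Delta=C_0\delta\epsilon,
\]
on which the output fails to be $(\delta,\epsilon)$-Goldstein stationary with probability at least $4/5$. In this instance $f$, $g$, $y$ and $\tilde y$ are infinitely differentiable, and $n_y\le C_0n(\kappa\log(1/\epsilon)+\log n)^2$.
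\end{theorem}
\begin{proof}
We treat the output as one more call, and use the construction with $N+1\le2N$ in place of $N$. Choose
\[
\lambda=2\kappa/C_2^2,\qquad K=\lfloor\lambda\log(1/(4\epsilon))\rfloor .
\]
For suitable $C_0$ and $c_0$, we have $\lambda\ge2$, $K\ge1$ and $4\epsilon\le\alpha_0\le8\epsilon$. By Lemma~\ref{l:valid}, on $\mathcal G$ the function $g/C_2$ satisfies Assumption~\ref{as:g}. With $\rho=\delta/\delta_0$, pass to the rescaled data
\[
\rho f(x/\rho,z/\rho),\qquad\rho^2C_2^{-1}g(x/\rho,z/\rho),\qquad\rho\,\tilde y(x/\rho).
\]
Assumption~\ref{as:g} is preserved, and calls to the two instances are equivalent. Assumption~\ref{as:f} holds with $\Delta\le\rho\alpha_0/2\le C_0\delta\epsilon$. Since $8^{-K}\le8(4\epsilon)^{2\lambda}$, the error of the oracle is
\[
2\rho\sqrt\lambda\,R_K\le C\delta\sqrt{N/n}\,\sqrt\lambda\,(4\epsilon)^{2\lambda}\le\delta\sqrt{N/n}\,\epsilon^\lambda\le\delta\sqrt{N/n}\,\epsilon^{c_0\kappa},
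\]
for $c_0$ small enough. The dimension is $n_y=1+(2K+1)m$, which obeys the stated bound.

Fix the random seed of the algorithm. By Lemmas~\ref{l:nonstat} and~\ref{l:hide}, with probability at least $4/5$ the instance lies in $\mathcal G$ and the output is not $(\delta,\epsilon)$-Goldstein stationary. Averaging over the seed and exchanging the two expectations gives one instance in $\mathcal G$ on which the algorithm fails with probability at least $4/5$.
\end{proof}

On these instances $F$ is smooth and $f(x,\tilde y(x))=F(x)$ exactly. Direct search as in~\cite{DKRZ} therefore solves them at a cost polynomial in $n$ and $1/\epsilon$. The theorem shows that exact derivatives of $f$ and $g$ cannot remove a polynomial dependence on $n$.

Together, the two theorems locate the critical accuracy. Take $\Delta=\delta$ and $p\in\{1,2\}$. Let $\eta^*$ be the supremum of the accuracies $\eta$ for which some randomized algorithm, with at most $N$ calls of order $p$, returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $3/4$. We require this on every instance satisfying Assumptions~\ref{as:g}--\ref{as:oracle} with $n$ upper-level variables and any $n_y$.

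\begin{corollary}\label{cor:threshold}
There are absolute constants $c,C>0$ such that, if $\kappa\ge C$, $0<\epsilon\le1/\kappa$ and $\epsilon^{-10}\le N\le\min\{n^{1/5},\epsilon^{-c\kappa}\}$, then
\[
\frac\delta{\sqrt n}\,\epsilon^{393\kappa}\le\eta^*\le\frac\delta{\sqrt n}\,\epsilon^{c\kappa} .
\]
\end{corollary}
\begin{proof}
For $C$ large, $\epsilon/(96\kappa)\ge\epsilon^3$. The total number of calls in Theorem~\ref{th:upper} is $\mathcal O(\kappa^5\epsilon^{-3}\log^2(2\kappa/\epsilon))$, which is then at most $\epsilon^{-10}$. This proves the first inequality. Theorem~\ref{th:lower} applies as well, because $n\ge N^5$, $N$ is large and $C_0\epsilon\le1$. With $c=2c_0/3$ we have $\sqrt N\,\epsilon^{c_0\kappa}\le\epsilon^{c\kappa}$, which proves the second.
\end{proof}

\section{Conclusion}

For bilevel problems with Lipschitz gradients, a Lipschitz upper level and quadratic lower-level growth, we determined how accurate a blackbox solver must be for a dimension-free method to exist. In the parameter range of Corollary~\ref{cor:threshold}, the critical accuracy is $\delta n^{-1/2}\epsilon^{\Theta(\kappa)}$. With a more accurate solver, gradients of the data give the single-level rate, up to factors polynomial in $\kappa$ and logarithmic in $1/\epsilon$. With a less accurate one, the cost grows polynomially with $n$ in the worst case, as it does for derivative-free methods.

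The lower bound uses lower-level objectives with nonglobal local minimizers. It does not cover strongly convex lower levels, or those with a gradient error bound, where gradient descent can refine the answer of the oracle. Two quantitative questions remain open. One is the best constant in the exponent. The other is the exact power of $n$ needed with a less accurate solver, which lies between roughly $1/4$ and the power $1$ of smoothing methods.

\end{document}
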